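# Local Step Sizes of Optimal Order for Smooth Dual Decomposition with Bounded Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study dual decomposition with smooth convex dual terms, when prices and responses suffer bounded, time-varying delays. Each multiplier is updated at every time step, with a constant step size chosen from its own data only. Let $L_{ar}$ and $d_{ar}$ bound the curvature and the delay between agent $a$ and multiplier $r$. If no agent replaces a price by an older one, we prove that the largest step size that guarantees convergence in every network is, up to absolute constants,
$$\Big(\sum_a L_{ar}(d_{ar}+1)\log (d_{ar}+2)\Big)^{-1}.$$
Neither the size of the network nor the delays of other multipliers enter. If prices can be reordered, a step size of order $(\sum_a L_{ar}(d_{ar}+1)^2)^{-1}$ suffices, and every convergent local rule is bounded by a rule-dependent multiple of it. Convergence rates are given, and they are geometric under quadratic growth.

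**Keywords:** Distributed optimization, Dual decomposition, Asynchronous algorithms, Time-varying delays

## 1. INTRODUCTION

In dual decomposition, agents respond to prices, and the prices are adjusted according to the responses. Over a network, both arrive late. Terelius et al. (2011) analyzed such a method with a different constant round-trip time for each multiplier. Their bound involves a common step size and the largest round-trip time in the network. Their simulations reach the optimum on networks of small diameter, but oscillate on a line.

In a large network, the largest delay is unknown and may be unrepresentative. A multiplier can only measure its own round-trip times, and these fluctuate. We ask whether this information is enough to choose a step size, and how large the step can be.

The classical theory of time-varying delays uses a network-wide bound $D$, e.g., Bertsekas and Tsitsiklis (1989); Tseng (1991); Low and Lapsley (1999). In the related model where each of $m$ blocks evaluates its own partial gradient, Zhou et al. (2018) allow a common step of order $1/(L\sqrt m D)$. The closest work is Ubl and Hale (2022), where block $i$ may use any step below $2/\sum_j L_{ij}(1+D_{ij}+D_{ji})$, with pairwise Lipschitz constants and delays. These two results need no convexity and allow skipped updates. In dual decomposition, however, the delay between two multipliers runs through a shared agent. A pairwise bound therefore charges each multiplier for the slow links of the others. The local conditions of Even et al. (2021), for randomized updates, also involve neighboring delays.

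Scaling each gain by its own round-trip time is an idea from congestion control. For constant delays, it has been studied through linearization by Johari and Tan (2001); Paganini et al. (2001); Massoulié (2002), and globally by Papachristodoulou and Peet (2007).

In this paper, we determine the order of the largest safe local step size under bounded time-varying delays. We assume that the dual terms are convex and smooth, and that every multiplier is updated at every step. A link with delay bound $d$ then costs $d\log d$ if prices are used in order, and $d^2$ if they can be reordered. Each cost is charged only to the multiplier at the end of that link. The lower bounds apply to every local rule and to every list of curvatures and delays.

The main step is to bound half a time derivative of the agents' responses. We use a multiplier of the type introduced by Zames and Falb (1968), with the exponential weighting of Boczar et al. (2015) and Freeman (2018), and the continuation argument of Megretski and Rantzer (1997). Gürbüzbalaban et al. (2026) use multipliers of this type for a single fixed delay.

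Sections 2 and 3 present the problem and the algorithm. Section 4 proves convergence, and Section 5 proves the matching lower bounds.

## 2. PROBLEM FORMULATION

Consider finitely many agents $a$ and coupling constraints $r$. We write $a\sim r$ if agent $a$ takes part in constraint $r$, and every constraint has at least one agent. The agents minimize $\sum_a f_a(x_a)$, subject to equality or inequality constraints on the sums $\sum_{a\sim r}(A_{ar}x_a-b_{ar})$.

Constraint $r$ has a multiplier, or price, $\lambda_r$ in a non-empty closed convex set $\Lambda_r\subseteq\mathbb R^{n_r}$. With the sign reversed, the dual problem is
$$F^*:=\min_{\lambda\in\Lambda}F(\lambda),\qquad F:=\sum_aF_a,\qquad \Lambda:=\prod_r\Lambda_r, \tag{1}$$
where
$$F_a(\lambda)=\sup_{x}\Big\{-f_a(x)-\sum_{r\sim a}\lambda_r^T(A_{ar}x-b_{ar})\Big\}.$$

If $f_a$ is closed and strongly convex, then $F_a$ is smooth and $\nabla_rF_a=b_{ar}-A_{ar}x_a(\lambda)$, where $x_a(\lambda)$ solves the subproblem. We call $\nabla F_a$ the *response* of agent $a$. From now on, $F_a$ may be any smooth convex function of $(\lambda_r)_{r\sim a}$. The Euclidean norm is denoted by $|\cdot|$.

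## 3. DUAL OPTIMIZATION ALGORITHM

At time $t$, agent $a$ holds the value that price $r$ had at time $\sigma_{ar}(t)$. Its view of the prices and its response are
$$z_{ar}(t):=\lambda_r(\sigma_{ar}(t)),\qquad g_a(t):=\nabla F_a(z_a(t)).$$
Multiplier $r$ holds the component $g_{ar}$ that agent $a$ computed at time $\tau_{ar}(t)$. With $\Pi_r$ the projection onto $\Lambda_r$ and a step size $\alpha_r>0$, the update is
$$\lambda_r(t+1)=\Pi_r\Big[\lambda_r(t)-\alpha_r\sum_{a\sim r}g_{ar}(\tau_{ar}(t))\Big],\qquad t\ge0. \tag{2}$$
The maps $\sigma_{ar},\tau_{ar}:\mathbb Z\to\mathbb Z$ form the *schedule*. We make three assumptions.

**Assumption 1.** (Existence of Minimizer). Problem (1) has a minimizer $\lambda^*$.

**Assumption 2.** (Bounded Curvature). Each $F_a$ is convex and differentiable, and there are $L_{ar}>0$ such that, for all $y,z$,
$$F_a(y)\le F_a(z)+\nabla F_a(z)^T(y-z)+\tfrac12\sum_{r\sim a}L_{ar}|y_r-z_r|^2 .$$

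**Assumption 3.** (Bounded Delays). There are integers $d_{ar}\ge0$ such that $\sigma_{ar}(t)$ and $\tau_{ar}(t)$ lie in $[t-d_{ar},t]$ for all $t$.

Let $D:=\max d_{ar}$. The initial values $\lambda(-2D),\dots,\lambda(0)\in\Lambda$ are arbitrary. A schedule is *ordered* if every $\sigma_{ar}$ is non-decreasing, which agents can enforce with sequence numbers. No order is required of $\tau_{ar}$.

*Remark 1.* For an ordered schedule with $\sigma_{ar}(t),\tau_{ar}(t)\le t$, any bound on the round-trip age $t-\sigma_{ar}(\tau_{ar}(t))$ can serve as $d_{ar}$. Multiplier $r$ can measure this age with its own clock. Lost packets and intermittent agents are covered as long as the ages stay bounded.

A *local rule* assigns a positive step size to every finite list $((L_a,d_a))_a$, and multiplier $r$ applies it to $((L_{ar},d_{ar}))_{a\sim r}$. The rule is *safe* for a class of schedules if $g_a(t)\to\nabla F_a(\lambda^*)$ for all $a$, in every instance of Assumptions 1–3 with a schedule in the class, and from all initial values.

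The two delay costs are
$$\varphi_{\rm ord}(d):=(d+1)\log_2(d+2),\qquad \varphi_{\rm all}(d):=(d+1)^2 .$$
They satisfy $d+1\le\varphi_{\rm ord}(d)\le\varphi_{\rm all}(d)$.

## 4. CONVERGENCE ANALYSIS

Let $\varphi=\varphi_{\rm ord}$ if the schedule is ordered, and $\varphi=\varphi_{\rm all}$ otherwise. Throughout this section, Assumptions 1–3 hold and
$$\alpha_r\sum_{a\sim r}L_{ar}\varphi(d_{ar})\le c_0\qquad\text{for every }r, \tag{3}$$
where $c_0\le 1/4$ is an absolute constant fixed in Lemma 4. The letter $C$ denotes absolute constants, and $|x|_\alpha^2:=\sum_r|x_r|^2/\alpha_r$.

### 4.1 A System with Inputs

Translate so that $\lambda^*=0$, and let $b:=\nabla F(\lambda^*)$. Subtract from each $F_a$ its tangent plane at $0$. Define $h_r(x):=b_r^Tx$ on $\Lambda_r$, and $h_r:=+\infty$ elsewhere. By optimality of $\lambda^*$,
$$F_a\text{ and }h_r\text{ are closed, convex, non-negative, and zero at }0. \tag{4}$$
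The function $\Phi:=\sum_aF_a+\sum_rh_r$ equals the original optimality gap on $\Lambda$. Assumption 2 and (4) give
$$\sum_r|\nabla_rF_a(z)|^2/L_{ar}\le2F_a(z)\le\sum_rL_{ar}|z_r|^2. \tag{5}$$

Let $u(t):=\lambda(t)-\lambda(t-1)$. For any data satisfying (4), consider the system with input $w$,
$$\frac{u_r(t)}{\alpha_r}+\xi_r(t)+\sum_{a\sim r}g_{ar}(\tau_{ar}(t-1))=w_r(t),\qquad \xi_r(t)\in\partial h_r(\lambda_r(t)). \tag{6}$$
Inputs and solutions are sequences on $\mathbb Z$ that vanish for all sufficiently negative $t$. Each step of (6) is a proximal step, so every input has exactly one solution, which depends causally on it.

A trajectory of (2) is such a solution. Indeed, set $\lambda=\xi=0$ before time $-2D$ and $\xi=b$ on $[-2D,0]$. Then (6) holds with an input supported on $[-2D,0]$.

Define the price errors and the response errors
$$p_{ar}(t):=z_{ar}(t)-\lambda_r(t),\qquad q_{ar}(t):=g_{ar}(\tau_{ar}(t-1))-g_{ar}(t).$$
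With $q_r:=\sum_aq_{ar}$, equation (6) reads
$$\sum_{a\sim r}g_{ar}+\xi_r=w_r-q_r-u_r/\alpha_r. \tag{7}$$

### 4.2 Half-Derivative Estimates

Fix $0\le\eta\le1/(4(D+1))$, and put $\beta:=e^{-\eta}$ and $\tilde x(t):=e^{\eta t}x(t)$. The norm and inner product of $\ell^2(\mathbb Z)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. With the shift $Sx(t):=x(t-1)$, let
$$B:=1-\beta S,\qquad B':=1-\beta^{-1}S,\qquad M:=B+|B|,$$
where $|B|$ is the Fourier multiplier with symbol $|1-\beta e^{-i\omega}|$. Notice that $\tilde u=B'\tilde\lambda$ and $|B|=\beta|B'|$. On the level of symbols,
$$|B|^2=(1-\beta)^2+\beta\rho^2,\qquad\rho:=|1-e^{-i\omega}|. \tag{8}$$

Half a derivative is measured by $[y]^2:=\langle|B|y,y\rangle$. The symbol of $B$ has non-negative real part, so
$$\langle My,y\rangle\ge[y]^2,\qquad|\langle My,y'\rangle|\le2[y][y'],\qquad\|M\tilde\lambda_r\|\le2\beta\|\tilde u_r\|. \tag{9}$$
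For the same reason, $\langle M\tilde\lambda_r,B\tilde\lambda_r\rangle\ge\beta^2\|\tilde u_r\|^2$. Since $B-B'=(\beta^{-1}-\beta)S$, we get
$$\langle M\tilde\lambda_r,\tilde u_r\rangle\ge\tfrac12\|\tilde u_r\|^2-4\eta\|\tilde u_r\|\,\|\tilde\lambda_r\|. \tag{10}$$

The first lemma shows that $M$ is a Zames–Falb multiplier.

**Lemma 1.** If $\tilde\lambda,\tilde\xi\in\ell^2$, then $\langle M\tilde\lambda_r,\tilde\xi_r\rangle\ge0$ for each $r$, and for each $a$,
$$\sum_{r\sim a}\langle M\tilde z_{ar},\tilde g_{ar}\rangle\ge\sum_{r\sim a}[\tilde g_{ar}]^2/L_{ar}.$$

*Proof.* We have $\sqrt{1-x}=1-\sum_{j\ge1}k_jx^j$, with $k_j>0$ and $\sum_j k_j=1$. Hence
$$|B|=\sqrt{1+\beta^2}\,\Big(1-\sum_{j\ge1}k_j\Big(\frac{\beta(S+S^{-1})}{1+\beta^2}\Big)^j\Big).$$
The inner fraction equals one when $S$ is replaced by $e^{\pm\eta}$. Also, $\beta e^{\pm\eta}\le1$. Thus $M=\bar m-\sum_{k\in\mathbb Z}m_kS^k$, where $m_k\ge0$ and $\sum_km_ke^{\pm\eta k}\le\bar m$.

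Let $\psi$ be closed, convex, non-negative and zero at $0$. Its conjugate $\psi^*$ has the same properties. Suppose that $y(t)\in\partial\psi(x(t))$ and $\tilde x,\tilde y\in\ell^2$, and put
$$I:=\sum_te^{2\eta t}\psi(x(t)),\qquad I^*:=\sum_te^{2\eta t}\psi^*(y(t)).$$
The Fenchel–Young equality and inequality give
$$\langle\tilde x,\tilde y\rangle=I+I^*,\qquad\langle S^k\tilde x,\tilde y\rangle\le e^{\eta k}I+e^{-\eta k}I^*.$$
Therefore $\langle M\tilde x,\tilde y\rangle\ge0$. The choice $\psi=h_r$ proves the first claim.

By Assumption 2, the function $F_a^*(g)-\frac12\sum_r|g_r|^2/L_{ar}$ is convex. It has the subgradient $(z_r-g_r/L_{ar})_r$ at $g=\nabla F_a(z)$. In particular, it has its minimum, zero, at $0$. Let $\psi$ be its conjugate, $x_r=z_{ar}-g_{ar}/L_{ar}$ and $y=g_a$. The second claim then follows from (9). □

Half a derivative just fails to control pointwise values. The next lemma measures the loss by dyadic chaining, as in the Rademacher–Menshov inequality.

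**Lemma 2.** Let $1\le\ell\le D+1$, and let $j(t)$ be any integers with $|j(t)|\le\ell$. For every square-summable $y$,
$$\sum_t\big|e^{\eta|j(t)|}y(t+j(t))-y(t)\big|^2\le C\,\ell\log_2(\ell+1)\,[y]^2 .$$

*Proof.* Let $K:=\lceil\log_2\ell\rceil$, $\Delta_k:=1-S^{2^k}$ and $A_k:=2^{-k}\sum_{i=0}^{2^k-1}S^i$. Then
$$1=A_K+\tfrac12\sum_{k<K}A_k\Delta_k,\qquad(1-S)A_K=2^{-K}\Delta_K .$$
Put $E_k(t):=2^{-k}\sum_{|i-t|\le2\ell}|\Delta_ky(i)|^2$. For $|s-t|\le\ell$, the Cauchy–Schwarz inequality gives
$$|A_k\Delta_ky(s)|^2\le E_k(t)\quad(k<K),\qquad|A_Ky(s)-A_Ky(t)|^2\le E_K(t).$$
Hence $|y(s)-y(t)|^2\le(K+1)\sum_{k\le K}E_k(t)$, and
$$\sum_t\max_{|s-t|\le\ell}|y(s)-y(t)|^2\le(K+1)(4\ell+1)\sum_{k\ge0}2^{-k}\|\Delta_ky\|^2 .$$
The last sum is a quadratic form with symbol at most
$$\sum_{k\ge0}\min(2^k\rho^2,\,4\cdot2^{-k})\le8\rho .$$
By (8), it is at most $C[y]^2$.

To include the weight, use
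$$|e^{\eta|j|}y(t+j)-y(t)|\le2|y(t+j)-y(t)|+2\eta\ell|y(t)|.$$
Since $|B|\ge1-\beta\ge\eta/2$, we have $(\eta\ell)^2\|y\|^2\le2\ell[y]^2$. □

This controls the response errors. For ordered schedules, its adjoint controls the price errors.

**Lemma 3.** If $\tilde\lambda\in\ell^2$, then for all $a\sim r$,
$$\|\tilde q_{ar}\|^2\le C\varphi(d_{ar})[\tilde g_{ar}]^2,\qquad\|\tilde p_{ar}\|\le2(d_{ar}+1)\|\tilde u_r\|,\qquad[\tilde p_{ar}]^2\le C\varphi(d_{ar})\|\tilde u_r\|^2 .$$

*Proof.* We drop the indices. The first bound is Lemma 2 with $\ell=d+1$ and $j(t)=\tau(t-1)-t$. The second follows from $|p(t)|\le\sum_{i=0}^{d-1}|u(t-i)|$. Since $[\tilde p]^2\le2\|\tilde p\|^2$, it implies the third bound for $\varphi_{\rm all}$.

Now let the schedule be ordered. The increment $u(s)$ reaches the agent at time
$$\nu(s):=\min\{t:\sigma(t)\ge s\}\in[s,s+d],$$
and $z(t)-z(t-1)=\sum_{s:\nu(s)=t}u(s)$. Let $y$ be the image of $\tilde p$ under the unimodular Fourier multiplier $B'/|B'|$. Then $[y]=[\tilde p]$, and
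$$\beta^{-1}[\tilde p]^2=\langle B'\tilde p,y\rangle=\sum_s\tilde u(s)^T\Big(e^{\eta(\nu(s)-s)}y(\nu(s))-y(s)\Big).$$
By Lemma 2, the right-hand side is at most $C\varphi_{\rm ord}(d)^{1/2}\|\tilde u\|\,[\tilde p]$. □

### 4.3 The Convergence Theorem

Define
$$X^2:=\sum_r\frac{\|\tilde\lambda_r\|^2}{\alpha_r},\quad U^2:=\sum_r\frac{\|\tilde u_r\|^2}{\alpha_r},\quad G^2:=\sum_{a\sim r}\frac{[\tilde g_{ar}]^2}{L_{ar}},\quad W^2:=\sum_r\alpha_r\|\tilde w_r\|^2 .$$

**Lemma 4.** There are absolute constants $c_0,c_1\in(0,1/4]$ with the following property. Suppose that $\Phi\ge\frac\mu2|\cdot|_\alpha^2$ with $\mu>0$. Let $H:=D+1+1/\mu$ and $0\le\eta\le c_1/H$. Then every solution of (6) with $X,W<\infty$ satisfies
$$X\le CHW,\qquad U\le CW,\qquad\sum_te^{2\eta t}\Phi(\lambda(t))\le CHW^2. \tag{11}$$

*Proof.* By (5) and (6), all weighted signals are square-summable. Summing the inequalities of Lemma 1 and using (7),
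$$G^2\le\sum_{a\sim r}\langle M\tilde p_{ar},\tilde g_{ar}\rangle+\sum_r\langle M\tilde\lambda_r,\ \tilde w_r-\tilde q_r-\tilde u_r/\alpha_r\rangle .$$
Lemma 3, condition (3) and the Cauchy–Schwarz inequality give
$$\sum_{a\sim r}L_{ar}[\tilde p_{ar}]^2\le Cc_0U^2,$$
$$\sum_r\alpha_r\|\tilde q_r\|^2\le C\sum_r\alpha_r\Big(\sum_aL_{ar}\varphi(d_{ar})\Big)\Big(\sum_a\frac{[\tilde g_{ar}]^2}{L_{ar}}\Big)\le Cc_0G^2 .$$
With (9) and (10), we obtain
$$G^2+\tfrac12U^2\le C\sqrt{c_0}\,UG+2UW+4\eta UX .$$
Fix $c_0$ so that $C\sqrt{c_0}\le1/2$. Then
$$U+G\le CV,\qquad V:=W+\eta X. \tag{12}$$

Convexity gives $F_a(z_a)\le g_a^Tz_a$ and $h_r(\lambda_r)\le\xi_r^T\lambda_r$. Together with Assumption 2, at each time,
$$\Phi(\lambda)\le\sum_r\lambda_r^T\Big(\sum_ag_{ar}+\xi_r\Big)+\tfrac12\sum_{a\sim r}L_{ar}|p_{ar}|^2 .$$
Multiply by $e^{2\eta t}$ and sum over $t$. By (7), (12), (3) and Lemma 3,
$$\frac\mu2X^2\le\sum_te^{2\eta t}\Phi(\lambda(t))\le CXV+C(D+1)V^2. \tag{13}$$
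Thus $X\le C\big(1/\mu+\sqrt{(D+1)/\mu}\big)V\le CH(W+\eta X)$. For small $c_1$, the last term is absorbed, so $X\le CHW$ and $V\le CW$. The remaining bounds follow from (12) and (13). □

Lemma 4 assumes that the solution decays. We remove this assumption by continuation.

**Lemma 5.** In Lemma 4, $W<\infty$ implies $X<\infty$.

*Proof.* For $s\in[0,1]$, let system $s$ have the data $sF_a$ and $h_r+(1-s)\mu|\cdot|^2/(2\alpha_r)$. It satisfies the hypotheses of Lemma 4 with the same parameters. Call $s$ *good* if $W<\infty$ implies $X<\infty$ for system $s$.

In system $0$, the inner product of (6) with $\lambda_r(t)$ gives
$$(1+\mu)|\lambda_r(t)|\le|\lambda_r(t-1)|+\alpha_r|w_r(t)|.$$
Since $e^\eta<1+\mu$, the value $0$ is good.

Let $s$ be good, and let a subscript $T$ restrict a norm to $t\le T$. Cutting off the input after time $T$ and using causality, Lemma 4 gives $X_T\le CHW_T$ for every solution of system $s$.

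A solution of system $s'$ with input $w$ also solves system $s$, with the input
$$w_r(t)+(s-s')\Big(\sum_a\nabla_rF_a\big(z_a(\tau_{ar}(t-1))\big)-\frac{\mu\lambda_r(t)}{\alpha_r}\Big).$$
By (5), it therefore satisfies $X_T\le CH(W+K|s-s'|X_T)$, where $K$ is independent of $s$, $s'$ and $T$. Since $X_T$ is finite, every $s'$ within distance $1/(2CHK)$ of $s$ is good. Finitely many such steps reach $s=1$. □

We return to the original variables, and define
$$R_T^2:=\max_{-2D\le t\le T}|\lambda(t)-\lambda^*|_\alpha^2+\sum_r\alpha_r|\nabla_rF(\lambda^*)|^2 .$$

**Theorem 6.** Let Assumptions 1–3 hold. Let the step sizes satisfy (3), with $\varphi=\varphi_{\rm ord}$ for an ordered schedule and $\varphi=\varphi_{\rm all}$ otherwise. Then the iterates (2) have the following properties.

(a) $F(\lambda(t))\to F^*$, and $g_a(t)\to\nabla F_a(\lambda^*)$ for every agent.

(b) If $T\ge2$ and $T\ge C(D+1)\ln T$, then
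$$\min_{0\le t\le T}F(\lambda(t))-F^*\le CR_T^2\,\frac{\ln T}{T}.$$

(c) If $F(\lambda)-F^*\ge\frac\mu2|\lambda-\lambda^*|_\alpha^2$ on $\Lambda$, with $\mu>0$, then for $t\ge0$,
$$F(\lambda(t))-F^*\le CH^4R_0^2\,e^{-t/(CH)},\qquad H=D+1+1/\mu .$$

*Proof.* We first bound the input that encodes the initial values. For $t\le0$, inequality (5) and $\alpha_r\sum_aL_{ar}\le1$ give
$$\sum_r\alpha_r\Big|\sum_ag_{ar}(\tau_{ar}(t-1))\Big|^2\le\sum_{j=1}^{D+1}\sum_{a\sim r}L_{ar}|z_{ar}(t-j)|^2\le(D+1)(2D+1)R_0^2 .$$
The other two terms of (6) contribute at most $CR_0^2$ at each time. Hence
$$W^2\le C(D+1)^3R_0^2. \tag{14}$$
Part (c) follows from Lemmas 4 and 5 with $\eta=c_1/H$.

For (a) and (b), consider the regularized system with $h_r+\mu|\cdot|^2/(2\alpha_r)$ in place of $h_r$. Lemmas 4 and 5 apply to it for every $\mu>0$.

For (a), take $\eta=0$ and the same input $w$. Then $U\le CW$, uniformly in $\mu$. As $\mu\to0$, the regularized solutions converge to the original one on every finite time interval, by continuity of the proximal step. Thus the original $u$ is square-summable, and $|\lambda(t)|=O(\sqrt t)$.

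Let $v(t):=\sum_a\nabla F_a(\lambda(t))+\xi(t)\in\partial\Phi(\lambda(t))$. For $t\ge1$, equation (6) and Lipschitz continuity bound $|v(t)|$ by a fixed multiple of $\sum_{j=0}^{2D}|u(t-j)|$. So $v$ is square-summable, and $\liminf\sqrt t\,|v(t)|=0$. By convexity,
$$\Phi(\lambda(t))\le|v(t)|\,|\lambda(t)|,\qquad\Phi(\lambda(t))-\Phi(\lambda(t-1))\le|v(t)|\,|u(t)| .$$
The first inequality gives $\liminf\Phi(\lambda(t))=0$. The second has a summable right-hand side, so $\Phi(\lambda(t))\to0$. By (4) and (5), the normalized gradients $\nabla F_a(\lambda(t))$ tend to zero. Since $p_{ar}(t)\to0$, so do the normalized responses.

For (b), take $\eta=2\ln T/T$ and $\mu=2\eta/c_1$. The condition on $T$ ensures that $D+1\le\min(T,1/\mu)$. Hence $H\le2/\mu$ and $\eta\le c_1/H$.

The original trajectory solves the regularized system with the input $w_r+\mu\lambda_r/\alpha_r$. Cut this input off after time $T$. Then (11) gives
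$$\sum_{t=0}^Te^{2\eta t}\Phi(\lambda(t))\le CH\Big(W^2+\mu^2R_T^2\,\frac{e^{2\eta T}}{\eta}\Big).$$
Divide by $\sum_{t=0}^Te^{2\eta t}\ge e^{2\eta T}/(4\eta)$. The smallest gap is at most $C(W^2T^{-4}+\mu R_T^2)$, and (14) completes the proof. □

*Remark 2.* If the set of minimizers is bounded, then $R_T$ is bounded, by (a). If $F$ is $\mu_0$-strongly convex and (3) holds with equality, then (c) applies with
$$H=D+1+\frac{1}{c_0\mu_0}\max_r\sum_{a\sim r}L_{ar}\varphi(d_{ar}).$$
Apart from the additive term $D$, a slow link counts only in proportion to its curvature.

*Remark 3.* For constant delays, $j(t)$ is constant in both uses of Lemma 2. Since $|1-e^{ij\omega}|^2\le2|j|\rho$, the proof then works with $\varphi(d)=d+1$. The logarithm is thus caused by the variation of the delays.

In the algorithm of Terelius et al. (2011), $N\ge2$ agents minimize $\sum_if^i(x)$ over a set $\mathcal X$. Agent $i$ owns the block $x_i$ and keeps a copy $x^i$ of $x$. The multiplier $\lambda_{ij}$, $j\ne i$, prices the constraint $x_i^i=x_i^j$.

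**Corollary 7.** Let $\mathcal X$ be closed and convex, let each $f^i$ be $m$-strongly convex, and let a dual solution exist. Suppose that the schedule is ordered, and that $d_{ij}$ bounds the delays between $\lambda_{ij}$ and its two agents. If
$$\alpha_{ij}\le\frac{c_0\,m}{N\varphi_{\rm ord}(d_{ij})},$$
then every $x^i(t)$ converges to the primal solution.

*Proof.* The dual term of agent $i$ is a $(1/m)$-smooth convex function of $\sum_{j\ne i}\lambda_{ij}$ and $(\lambda_{ji})_{j\ne i}$. So Assumption 2 holds for $\lambda_{ij}$ with curvature $(N-1)/m$ at agent $i$ and $1/m$ at agent $j$.

Each block of $x^i$ is, up to sign, a component of a response. By Theorem 6(a), the copies converge to the subproblem solutions at $\lambda^*$. These agree because $\nabla F(\lambda^*)=0$, and are therefore optimal. □

## 5. LOWER BOUNDS

We now show that the delay costs cannot be reduced. All examples have quadratic $F_a$, unconstrained scalar multipliers and $\lambda^*=0$.

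### 5.1 Ordered Schedules

The first construction lets the prices drift. Staggered delays turn the drift into an oscillating response, and each multiplier samples it at the moment that sustains the drift.

**Theorem 8.** If a local rule is safe for ordered schedules, then the step size $\alpha$ that it assigns to any list $((L_a,d_a))_a$ satisfies
$$\alpha\sum_aL_a\varphi_{\rm ord}(d_a)<78 .$$

*Proof.* Fix $\ell\ge2$. For $1\le m<\ell$, define the $\ell$-periodic sequences
$$s_m(n):=\frac{\sin(\pi m(2n+1)/\ell)}{2\sin(\pi m/\ell)} .$$
They satisfy $s_{\ell-m}=s_m$, $s_m(0)=1/2$ and $s_m(n)-s_m(n-1)=\cos(2\pi mn/\ell)$. Summing over $m$ gives
$$\sum_{m=1}^{\ell-1}s_m(n)=\frac{\ell-1}2-(n\bmod\ell). \tag{15}$$

Over one period, $s_m$ has mean zero, and the square of its numerator has mean at least $1/2$. Its negative part therefore has mean at least $1/(8\sin(\pi m/\ell))\ge\ell/(8\pi m)$. Hence there is a phase $k$ such that, with $I:=\{m:s_m(k)<0\}$,
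$$\Gamma_\ell:=-\sum_{m\in I}s_m(k)\ge\frac{\ell\ln\ell}{8\pi}.$$
Let $Q_\ell$ be the orthogonal projection onto the discrete Fourier modes in $I$. It is a real symmetric matrix, because $I$ is invariant under $m\mapsto\ell-m$.

Take $\ell$ multipliers, indexed by $i\in\mathbb Z_\ell$, and the function $\frac12\lambda^TQ_\ell\lambda$. Let $\sigma_i(t)$ and $\tau_i(t)$ be the latest times, not after $t$, that are congruent modulo $\ell$ to $i$ and to $i+k$, respectively. This schedule is ordered and has delay bound $\ell-1$.

If $\lambda_i(t)=t$ for all $i$, then $z_i(t)=t-((t-i)\bmod\ell)$. By (15), the response is $g_i(t)=\sum_{m\in I}s_m(t-i)$. Thus
$$g_i(\tau_i(t))=-\Gamma_\ell\qquad\text{for all }i\text{ and }t.$$
For $\ell=1$, put $Q_1:=0$ and $\Gamma_1:=0$.

Given the list, let $\ell_a:=d_a+1$. Take $\prod_a\ell_a$ multipliers, each connected to every agent and each with the given list. Agent $a$ splits them into groups of size $\ell_a$. It uses the above function and schedule on each group, with the function scaled by $\theta L_a$, where $0<\theta\le1$.

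If $\alpha\sum_aL_a\Gamma_{\ell_a}\ge1$, choose $\theta$ so that $\alpha\theta\sum_aL_a\Gamma_{\ell_a}=1$. Then $\lambda_r(t)=t$ solves (2), and the responses do not tend to zero. Safety therefore requires
$$\alpha\sum_aL_a\ell_a\ln\ell_a<8\pi .$$

A single multiplier with $F_a=L_a\lambda^2/2$ and no delay shows that also $\alpha\sum_aL_a<2$. Finally, $\varphi_{\rm ord}(d_a)\le1+3\ell_a\ln\ell_a$, and $2+24\pi<78$. □

### 5.2 A Well-Conditioned Example

The drift above follows a flat direction of $F$. The logarithm is necessary even when there is no such direction. We use the classical growth of triangularly truncated Hilbert matrices, which Oswald (1994) applied to relaxation methods.

**Proposition 9.** Let $J\ge e^{4\pi}$ be an integer. There are an agent with $J$ multipliers and a Hessian $\frac13I\preceq Q\preceq I$, and an ordered schedule with delay bound $2J-1$, such that (2) has an exponentially growing trajectory for every common step size $\alpha\ge20/(J\ln J)$.

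*Proof.* For $0\le i,j<J$, let $K_{ij}:=1/(i+j-J+\frac12)$. With its columns reversed, $K$ is a section of a Toeplitz operator whose symbol has modulus $\pi$. So $Q:=(2\pi I+K)/(3\pi)$ has the stated bounds.

Let $Q'$ keep the entries of $Q$ with $i+j\le J-1$ and be zero elsewhere. It is symmetric, and
$$3\pi\,\mathbf 1^TQ'\mathbf 1\le2\pi J-\sum_{k=0}^{J-1}\frac{J-k}{k+1/2}\le2\pi J-J\ln J\le-\tfrac12J\ln J. \tag{16}$$

For $0\le s<J$, let $\sigma_j(nJ+s)$ equal $nJ$ if $s\ge j$, and $(n-1)J$ otherwise. Let $\tau_i(nJ+s):=nJ-1-i$. Then $y_n:=\lambda(nJ)$ satisfies
$$y_{n+2}=y_{n+1}-\alpha J\big(Q'y_n+(Q-Q')y_{n-1}\big),$$
and $\lambda$ is linear in between. A solution $y_n=\zeta^nv$ with $v\ne0$ exists whenever the symmetric matrix
$$(\zeta-1)(\zeta^2I+\alpha JQ')+\alpha JQ$$
is singular. By (16), its largest eigenvalue is positive at $\zeta=-1$. That eigenvalue is negative as $\zeta\to-\infty$, so it vanishes at some $\zeta<-1$. □

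### 5.3 Reordered Prices

Without ordering, an agent's view of a slow price can alternate between a new value and an old one. Fast multipliers can rectify this alternation and feed it back, amplified.

**Theorem 10.** Let a local rule be safe for all schedules, and let $\kappa$ be the step size that it assigns to the one-element list $((1,1))$. Then the step size $\alpha$ that it assigns to any list $((L_a,d_a))_a$ satisfies
$$\alpha\sum_aL_a\varphi_{\rm all}(d_a)<10^4/\kappa .$$

*Proof.* As in Theorem 8, $\kappa<2$. Take one multiplier $x$ with the given list. We construct a trajectory with $x(t)=t$. Agents with $\kappa d_a<64$ get $F_a=0$.

Consider any other agent, and write $d=d_a$, $k:=\kappa d/64\ge1$ and $b:=\sqrt{\theta L_a}$, where $0<\theta\le1$. Give it two private multipliers $y_1,y_2$, each with the list $((1,1))$, and let
$$F_a:=\tfrac18(v_1^2+v_1v_2+v_2^2),\qquad v_1:=bx-\frac{y_1+y_2}{2k},\qquad v_2:=\frac{y_1-y_2}2 .$$
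Assumption 2 holds, since $F_a\le\frac3{16}(2b^2x^2+y_1^2+y_2^2)$.

The agent sees $y_1$ and $y_2$ without delay. It sees $x$ with age $0$ at even times and age $d$ at odd times. The multipliers $x$ and $y_1$ use the latest response from an odd time, and $y_2$ uses the latest from an even time.

Let $y_1$ and $y_2$ both grow by $kb$ per step, so that $v_1$ and $v_2$ are constant. The partial derivatives $P_i:=\partial F_a/\partial v_i$ at even times can be given any values by choosing $y_1(0)$ and $y_2(0)$. At odd times, the agent sees $v_1$ lowered by $bd$, and the derivatives are $P_1-bd/4$ and $P_2-bd/8$. The updates of $y_1$ and $y_2$ therefore hold exactly when
$$\frac{kb}\kappa=\frac{P_1-bd/4}{2k}-\frac{P_2-bd/8}2,\qquad\frac{kb}\kappa=\frac{P_1}{2k}+\frac{P_2}2 .$$
These equations have a solution, with $P_1=b(d/8-\kappa d^2/2048)$. The response received by $x$ is then constantly
$$b\Big(P_1-\frac{bd}4\Big)=-\theta L_a\Big(\frac{\kappa d^2}{2048}+\frac d8\Big).$$

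If $\alpha\kappa\sum_{a:\kappa d_a\ge64}L_ad_a^2\ge2048$, we can choose $\theta$ so that these responses sum to $-1/\alpha$. Then $x(t)=t$ satisfies its update, which contradicts safety.

These agents have $d_a>32$, so $\varphi_{\rm all}(d_a)\le2d_a^2$. They thus contribute less than $4096$ to $\alpha\kappa\sum_aL_a\varphi_{\rm all}(d_a)$. The remaining agents have $\kappa\varphi_{\rm all}(d_a)\le66\,\varphi_{\rm ord}(d_a)$. By Theorem 8, they contribute less than $66\cdot78$. The total is below $10^4$. □

## 6. CONCLUSIONS

For smooth convex dual problems with bounded time-varying delays, each multiplier can choose its step size from the curvatures and delays of its own links. Theorems 6 and 8 identify the largest safe choice for ordered schedules, up to an absolute constant. Theorems 6 and 10 show that reordering raises the cost of a link from $d\log d$ to $d^2$.

We have not optimized the constants. The analysis requires every multiplier to be updated at every step. Without a growth condition, it establishes convergence of the dual value and of the responses, but not of the multipliers themselves.
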